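# An L²-Accurate Score Suffices for Conservative State Value Estimation in Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline reinforcement learning algorithm must recognize when a policy leaves the states on which its model can be trusted. We show that, for smooth controlled diffusions on a torus with known isotropic noise, an estimate of the data's *score*, the derivative of its log-density, is enough. The score, reward and dynamics need only be accurate in mean square at dataset states, the last two uniformly over actions. We compound a corrected form of the one-step penalty of Conservative State Value Estimation (CSVE), and stop a rollout when the result becomes large. This gives a lower bound on the return of every policy, up to an explicit error, with no realizability, mixing, stability or isoperimetry assumption.

Suppose further that the data are time-stamped and start from the initial distribution, and that the planner learns the score of its own simulated rollouts. The resulting policy then competes with every policy whose state distribution moves at bounded speed and is covered by the data with coefficient $C$. In terms of normalized reward, dynamics and score errors, its regret is $O(\sqrt C(\epsilon_r+\epsilon_f)+C\epsilon_s^2)$. For positive noise and $C\ge2$, this is optimal up to an absolute constant among methods that see the data only through these estimates.

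## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from logged data. Supervised learning controls the error of a model on the data distribution, but a planner can exploit errors elsewhere. Guarantees under partial coverage therefore need more information. They typically assume a function class that is correct outside the data [4, 5], realizable density ratios [6], or a density estimate that is accurate in total variation [8].

Conservative methods [1, 2, 3] avoid explicit uncertainty estimates. In particular, CSVE, due to Chen et al. [1], lowers the value of states that the model reaches in one step from the dataset. Their analysis is tabular. It leaves open whether such local information about states can protect a policy over a long horizon in continuous control.

We start from the observation that, for short time steps, the CSVE penalty depends on the data distribution only through its score. A learned score might seem too weak for pessimism. It is uncontrolled away from the data, and it does not determine the relative mass of separated modes [12, 13]. The penalty also contains the divergence of the score, which a mean-square bound does not control at all. We show that a modified penalty overcomes all three difficulties. For the smooth diffusion model of Section 2, our contributions are:

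- **A conservative estimate for all policies.** One estimate of the data's score gives a lower bound, up to an explicit error, on the return of every policy. A second version applies to arbitrary smooth critics and uses the model only at dataset states.
- **A regret bound under single-policy state coverage.** The estimate is tight for covered policies of bounded speed, once the score of their simulated rollouts is learned. For time-stamped data that start from the initial distribution, the score error enters at second order. For pooled data, the ordinary spatial score gives a slower polynomial rate.
- **Matching lower bounds.** In the time-stamped setting with positive noise, each of the three error terms is necessary for any method based on these estimates.

## 2 Preliminaries

**Offline Reinforcement Learning.** States lie on a flat torus of any dimension and side lengths, and actions lie in a compact set $\mathcal A\subset\mathbb R^m$. A policy is a smooth map $a=\pi(t,x)$. The dynamics and return are

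$$
dX_t=f(t,X_t,a_t)\,dt+\sigma\,dB_t,\qquad X_0\sim\rho,\qquad J(\pi)=\mathbb E\,\frac1T\int_0^T r(t,X_t,a_t)\,dt,
$$

where $r\in[0,1]$ and $\sigma\ge0$ is known. Write $D=\sigma^2/2$. All coefficients and estimates are smooth, and all state densities are smooth and positive. These conditions are qualitative. Throughout, $c$ denotes an absolute constant, independent of the dimension, of derivative bounds and of lower bounds on densities.

Dataset states at time $t$ have density $\mu_t$, which need not be generated by a policy. We call the data *pooled* if $\mu_t$ does not depend on $t$. The score, time score and data norm are

$$
s=\nabla\log\mu_t,\qquad \kappa=\partial_t\log\mu_t,\qquad \|h\|^2=\frac1T\int_0^T\!\!\int|h|^2\mu_t\,dx\,dt.
$$

**Model-based Offline RL.** The learner can sample from $\rho$ and has estimates $\hat f,\hat r,\hat s,\hat\kappa$, with $\hat r\in[0,1]$. The field $\hat s$ need not be a gradient. The learner also knows a function $\omega\ge\rho/\mu_0$, for example $\omega=1$ when $\mu_0=\rho$. Fix a length $L>0$ with $L\ge\sigma\sqrt T$, and define

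$$
\epsilon_r=\big\|\sup_a|\hat r-r|\big\|,\qquad
\epsilon_f=\frac{\sqrt T}{\sigma}\big\|\sup_a|\hat f-f|\big\|,\qquad
\epsilon_s^2=L^2\|\hat s-s\|^2+T^2\|\hat\kappa-\kappa\|^2.
$$

When $\sigma=0$, we require $\hat f=f$ and set $\epsilon_f=0$.

For a given policy, let $b(t,x)=f(t,x,\pi(t,x))$ be its drift, $P$ its path law, $d_t$ its state density and $\zeta=\nabla\log d_t$. The same objects in the learned model are $\hat b,\hat P,\hat d_t,\hat\zeta$, and $\hat{\mathbb E}$ is expectation under $\hat P$.

**Coverage and Speed.** A policy is *$C$-covered* if $d_t\le C\mu_t$ for all $t$. Its state distribution moves with velocity $v=b-D\zeta$, meaning that $\partial_td_t+\operatorname{div}(vd_t)=0$. Define

$$
q_L(\pi)=P\Big(T\int_0^T|v(t,X_t)|^2dt>L^2\Big).
$$

Thus $q_L(\pi)=0$ if $|v|\le L/T$. Coverage and speed conditions will be imposed only on the comparator.

**Conservative State Value Estimation.** The CSVE iteration [1, Eq. 3] subtracts a multiple of $d/d_u-1$ from each Bellman backup. Here $d_u$ is the data distribution and, in the implemented algorithm, $d$ is its one-step successor under the model. For a step of length $h$, the Fokker–Planck equation gives $d/d_u-1=hp+O(h^2)$, where

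$$
p=-\kappa-\operatorname{div}\hat b-\hat b\cdot s+D\big(\operatorname{div}s+|s|^2\big).\tag{1}
$$

## 3 Conservative State Value Estimation from the Score

We now turn the rate (1) into a test of coverage. All proofs are in Appendix A.

### 3.1 Conservative Off-policy Evaluation

Fix a policy and any smooth vector field $z(t,x)$, which serves as the planner's guess for $\hat\zeta$. Put $\hat v=\hat b-Dz$. Along a path, define

$$
\log W_t=\log\omega(X_0)+\int_0^t(z-\hat s)\circ dX-\int_0^t\big(\hat\kappa+\operatorname{div}\hat v+\hat v\cdot z\big)dt',
\qquad A_t=T\int_0^t|\hat v|^2dt',\tag{2}
$$

where $\circ$ denotes the Stratonovich integral. Under the model, the Itô form of (2) is

$$
d\log W_t=\hat p\,dt+\sigma(z-\hat s)\cdot dB_t,\qquad
\hat p=-\hat\kappa-\operatorname{div}\hat b-\hat b\cdot\hat s+D\big(\operatorname{div}(2z-\hat s)+|z|^2\big).\tag{3}
$$

If $z=\hat s$, the noise term vanishes and $\hat p$ is the CSVE rate (1) with estimated scores.

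Given a threshold $\Lambda>0$, define the stopping time and conservative value

$$
\tau=T\wedge\inf\{t:W_t\ge\Lambda\ \text{or}\ A_t\ge4L^2\},\qquad
\hat J(\pi,z)=\hat{\mathbb E}\,\frac1T\int_0^\tau\hat r\,dt.\tag{4}
$$

The following lemma says that rollouts which pass this test are covered by the true data distribution, apart from a small exceptional probability.

**Lemma 3.1.** *For every $\pi$ and $z$, there is a stopping time $\tau'\le\tau$ such that $\hat P(\tau'<\tau)\le200\Lambda\epsilon_s^2$ and*

$$
\hat{\mathbb E}\big[\varphi(X_t)\mathbf 1\{t<\tau'\}\big]\le e\Lambda\int\varphi\,\mu_t\,dx
\qquad\text{for all }t\text{ and all measurable }\varphi\ge0.\tag{5}
$$

**Theorem 3.2.** *For every policy $\pi$ and every field $z$,*

$$
\hat J(\pi,z)\le J(\pi)+2\sqrt\Lambda\,(\epsilon_r+\epsilon_f)+200\Lambda\epsilon_s^2.
$$

A lower bound can also be certified by a critic, without long rollouts. Give the critic two extra scalar inputs, $\lambda=\log W$ and $A$. The model's generator on this augmented state is

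$$
\mathcal GV=\partial_tV+\hat b\cdot\nabla V+\hat p\,\partial_\lambda V+T|\hat v|^2\partial_AV
+D\big(\Delta V+2(z-\hat s)\cdot\nabla\partial_\lambda V+|z-\hat s|^2\partial_\lambda^2V\big).
$$

**Theorem 3.3.** *Let $V(t,x,\lambda,A)\le1$ be bounded, with bounded continuous derivatives up to order two. Suppose $V\le0$ whenever $t=T$, $\lambda\ge\log\Lambda$ or $A\ge4L^2$. Define its one-sided Bellman residual*

$$
\delta_V(t,x)=\sup_{\lambda<\log\Lambda,\ 0\le A<4L^2}\big(-T\mathcal GV-\hat r(t,x,\pi(t,x))\big)_+.
$$

*Then*

$$
\mathbb E_{x\sim\rho}V(0,x,\log\omega(x),0)\le J(\pi)+2\sqrt\Lambda\,\big(\|\delta_V\|+\epsilon_r+\epsilon_f\big)+200\Lambda\epsilon_s^2.
$$

**Remark 1.** When $\sigma=0$, the rate $p$ is the derivative of $\log(\hat d_t/\mu_t)$ along a path. Its integral telescopes, so an undiscounted additive penalty forgets an excursion once the path returns to the data. The stopping rule in (4) retains this information.

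**Remark 2.** When $\sigma>0$, we have $\hat{\mathbb E}p=\frac d{dt}\mathrm{KL}(\hat d_t\|\mu_t)+D\,\hat{\mathbb E}|\hat\zeta-s|^2$. The last term can stay positive for a covered policy, so compounding $p$ alone can produce a weight exponential in $T$. Taking $z$ close to $\hat\zeta$ removes this growth.

**Remark 3.** Theorems 3.2 and 3.3 assume nothing about the accuracy of $z$. A planner may optimize over $\pi$, $z$ and $V$ without invalidating them.

**Remark 4.** Although (3) contains $\operatorname{div}\hat s$, no derivative of $\hat s-s$ appears in the bounds. The proof compares $W$ with an exact importance weight whose noise coefficient is shifted by $\sigma(\hat s-s)/2$. This shift makes the divergence terms of the two weights identical.

**Comparison with prior work:** The lower bounds of CQL, COMBO and CSVE [1, 2, 3] concern tabular or specially structured critics. Theorem 3.3 allows any smooth critic satisfying the boundary condition, and measures its residual only under the data distribution. Liu et al. [8] also work with in-distribution errors. They require a density estimate accurate in total variation and a common upper bound on the densities of all policies. Neither is needed here.

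### 3.2 Safe Policy Improvement Guarantees

We next show that covered policies pass the test. Let

$$
\epsilon_z^2=\sigma^2\,\hat{\mathbb E}\int_0^T|z-\hat\zeta|^2dt.
$$

This is a score-matching error on the planner's own simulations, so reducing it requires no further data. It vanishes when $\sigma=0$.

**Theorem 3.4.** *If $\pi$ is $C$-covered, then for every $z$,*

$$
\hat J(\pi,z)\ge J(\pi)-c\big(\sqrt C(\epsilon_r+\epsilon_f)+C\epsilon_s^2+\epsilon_z^2\big)-q_L(\pi)-\rho\Big(\Big\{\frac{3C\omega\mu_0}{\rho}>\Lambda\Big\}\Big).
$$

Let $\Pi$ be any policy class, with a field $z_\pi$ chosen for each member. Let $\hat\pi$ maximize $\hat J(\pi,z_\pi)$ over $\Pi$. An approximate maximizer adds its optimization error to the bounds below.

**Theorem 3.5.** *Let $\pi\in\Pi$ be any $C$-covered policy, and let $\epsilon_z$ be the error of $z_\pi$ for this policy alone.*

*(i) If $\mu_0=\rho$, take $\omega=1$ and $\Lambda=3C$. Then*

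$$
J(\pi)-J(\hat\pi)\le c\big(\sqrt C(\epsilon_r+\epsilon_f)+C\epsilon_s^2+\epsilon_z^2\big)+q_L(\pi).
$$

*(ii) If the data are pooled, take $\hat\kappa=0$, $\omega=C$ and $\Lambda=3C^2(C\epsilon)^{-2/3}$, where $\epsilon>0$ is an upper bound on $\epsilon_r+\epsilon_f+\epsilon_s$. Then*

$$
J(\pi)-J(\hat\pi)\le c\big((C\epsilon)^{2/3}+\epsilon_z^2\big)+q_L(\pi).
$$

If $\mu_t$ is the state density of a behavior policy in $\Pi$, that policy is $1$-covered. Part (i) then gives a safe improvement guarantee over it.

A pointwise speed bound is not essential. With $H$ denoting differential entropy, every policy satisfies

$$
q_L(\pi)\le\frac1{L^2}\Big(T\,\mathbb E\int_0^T|b|^2dt+\sigma^2T\big(H(d_T)-H(\rho)\big)\Big).\tag{6}
$$

## 4 Methodology

The algorithm has four steps:

1. Fit $\hat f$ and $\hat r$ by regression, and fit $\hat s$ and $\hat\kappa$ to the dataset states.
2. For a candidate policy, simulate the model and fit $z_\pi$ to the simulated states by score matching.
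3. On fresh simulations, accumulate (2) and average the reward collected before $\tau$.
4. Return the candidate with the largest value.

**Learning the Scores.** Integration by parts [10, 11] shows that, up to constants independent of the estimates,

$$
\|\hat s-s\|^2=\frac1T\int_0^T\mathbb E_{\mu_t}\big[|\hat s|^2+2\operatorname{div}\hat s\big]dt,
$$

$$
\|\hat\kappa-\kappa\|^2=\frac1T\int_0^T\mathbb E_{\mu_t}\big[\hat\kappa^2+2\partial_t\hat\kappa\big]dt-\frac2T\big(\mathbb E_{\mu_T}\hat\kappa-\mathbb E_{\mu_0}\hat\kappa\big).
$$

These objectives involve no actions, rewards or normalizing constants. They are minimized once for all policies.

**Action Coverage.** The model must be accurate across actions at dataset states. Suppose, for example, that $f$ and $\hat f$ are affine in $a$, that $\mathcal A$ lies in the unit ball, and that logged actions have conditional covariance at least $\varsigma^2I$. Expanding around the mean action and using Cauchy–Schwarz gives

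$$
\sup_a|\hat f-f|^2\le(1+4/\varsigma^2)\,\mathbb E\big[|\hat f-f|^2\mid t,x\big].
$$

The ordinary regression error then controls $\epsilon_f$, and the factor for action coverage is paid only once.

**Discussion on implementation choices.** The results are reductions to supervised estimation errors. We do not bound the cost of searching over policies or of discretizing time. The length $L$ and the estimation errors may grow with the dimension, although the constants do not.

## 5 Lower Bounds

Consider a learner that knows $\rho$ and the four estimates exactly, has unlimited computation, and has no other access to the data. Its policy may be randomized and may depend on the history of states.

**Theorem 5.1.** *Let $T,\sigma>0$, $L\ge\sigma\sqrt T$, $C\ge2$ and $\bar\epsilon_r,\bar\epsilon_f,\bar\epsilon_s>0$. There are two problems on the same torus of dimension at most two, with $\mathcal A=[-1,1]$, the same $\rho=\mu_0$ and the same estimates, such that:*

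- *in each problem, $\epsilon_r\le\bar\epsilon_r$, $\epsilon_f\le\bar\epsilon_f$ and $\epsilon_s\le\bar\epsilon_s$;*
- *each problem has a $C$-covered constant policy $\pi^*$ with $q_L(\pi^*)=0$;*
- *every output $\hat\pi$ of the learner satisfies, in at least one of the problems,*

$$
J(\pi^*)-J(\hat\pi)\ge c\min\big\{1,\ \sqrt C(\bar\epsilon_r+\bar\epsilon_f)+C\bar\epsilon_s^2\big\}.
$$

Such a learner can compute $z_\pi=\hat\zeta$, so that $\epsilon_z=0$. Theorems 3.5(i) and 5.1 therefore determine its minimax regret against $C$-covered policies with $q_L=0$, up to an absolute constant. In the construction for the last term, all errors other than that of the spatial score can be made arbitrarily small.

## 6 Related work

**Conservative Value Estimation:** Our penalty starts from CSVE [1], which builds on CQL [2] and COMBO [3]. Stopping at unsupported states is used in MOReL [21] and in [8]. Single-policy guarantees under realizability assumptions appear in [4, 5, 6]. Liu, Snyder and Wei [7] show that $Q^*$-realizability and Bellman completeness alone do not suffice under partial coverage, and they analyze CQL under further conditions.

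**Model-Based Algorithms:** The closest use of scores in offline RL is Score-Guided Planning [9]. It adds a smoothed log-likelihood to the reward and bounds model error by a Lipschitz constant times the distance to the data. It does not give a regret bound under single-policy coverage. Finite-sample guarantees for continuous-time control from logged data are developed in [22, 23] by different methods.

**Score Estimation:** Mean-square score accuracy is known to suffice for sampling with diffusion models [14]. It also suffices for Langevin sampling of certain multimodal distributions when the chain starts from the data [15]. These results motivated our reduction. Scores at all noise levels yield density estimates [16], while a single score in general does not [12, 13].

**Theoretical Results:** With exact scores, (2) is a forward–backward path weight of a known type [17, 18], related to the density estimators of [19, 20]. Lemma A.1 is the corresponding known identity. He et al. [20] also bound the effect of score error on such weights in diffusion sampling. The new step here is Lemma 3.1, where errors are small only under $\mu_t$, the paths follow an arbitrary policy, and coverage is the conclusion. Theorem 3.4 uses time reversal [24] and the forward–backward martingale decomposition of Lyons and Zheng [25].

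## 7 Conclusions

For smooth controlled diffusions with known isotropic noise, the local information in the CSVE penalty suffices for offline RL under single-policy state coverage and a speed condition on the comparator. The regret is minimax optimal in the estimation errors when time-stamped data start from the initial distribution. We have not shown that the rate for pooled data is optimal. Noiseless systems with inexact dynamics also remain outside the theory.

## A Proofs

**Notation.** Write $\xi=\hat s-s$, $\xi_0=\hat\kappa-\kappa$, $g=\hat b-b$ and $w_t=d_t/\mu_t$. Integrands are evaluated along the path. All coefficients are bounded by compactness, so Girsanov's theorem applies and the exponential weights below have all moments. The laws $P$ and $\hat P$ are equivalent, and they are equal when $\sigma=0$. The functionals (2) and the stopping times below are therefore defined under both.

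**Lemma A.1.** *For a smooth vector field $u$, set*

$$
p_u=-\kappa-\operatorname{div}\hat b-\hat b\cdot s+D\big(\operatorname{div}(s+2u)+|s+u|^2\big).
$$

*Under $\hat P$, let $Y_t=\log w_0(X_0)+\int_0^tp_u\,dt'+\sigma\int_0^tu\cdot dB$. Then $\hat{\mathbb E}[\varphi(X_t)e^{-Y_t}]=\int\varphi\,\mu_t\,dx$ for every measurable $\varphi\ge0$.*

**Proof:** It suffices to treat smooth $\varphi$. Define

$$
\mathcal K=D\Delta+(\hat b-2Du)\cdot\nabla+(D|u|^2-p_u).
$$

Its adjoint satisfies

$$
\frac{\mathcal K^*\mu}{\mu}=D(\operatorname{div}s+|s|^2)-\operatorname{div}(\hat b-2Du)-(\hat b-2Du)\cdot s+D|u|^2-p_u=\kappa.
$$

Thus $\partial_t\mu=\mathcal K^*\mu$. Let $\psi$ solve $(\partial_{t'}+\mathcal K)\psi=0$ on $[0,t]$ with $\psi(t,\cdot)=\varphi$. A smooth solution exists by parabolic theory if $\sigma>0$, and by characteristics if $\sigma=0$.

By Itô's formula, $\psi(t',X_{t'})e^{-Y_{t'}}$ is a martingale. Its initial mean is $\int\psi(0,\cdot)\mu_0\,dx$. Since $\int\psi(t',\cdot)\mu_{t'}\,dx$ is constant in $t'$, this mean equals $\int\varphi\,\mu_t\,dx$. ∎

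**Proof of Lemma 3.1:** Apply Lemma A.1 with $u=z-\hat s+\xi/2$. Then

$$
s+2u=2z-\hat s,\qquad s+u=z-\xi/2.
$$

The divergence terms in $p_u$ and $\hat p$ coincide, so

$$
p_u-\hat p=\xi_0+\hat b\cdot\xi+D\big(|z-\xi/2|^2-|z|^2\big)=\xi_0+\hat v\cdot\xi+\frac{\sigma^2}{8}|\xi|^2.
$$

Since $w_0\le\omega$, we obtain $Y_t\le\log W_t+\Xi_t$, where

$$
\Xi_t=\int_0^t\xi_0\,dt'+\int_0^t\hat v\cdot\xi\,dt'+\frac\sigma2\int_0^t\xi\cdot dB+\frac{\sigma^2}{8}\int_0^t|\xi|^2dt'.\tag{7}
$$

Let $\tau'=\tau\wedge\inf\{t:\Xi_t\ge1\}$. On $\{t<\tau'\}$ we have $e^{Y_t}\le e\Lambda$, so Lemma A.1 gives (5). In particular, for any function $h$,

$$
\hat{\mathbb E}\,\frac1T\int_0^{\tau'}|h|^2dt\le e\Lambda\|h\|^2.\tag{8}
$$

If $\tau'<\tau$, then $\Xi_{\tau'}=1$, so one of the four terms in (7) is at least $1/4$ at time $\tau'$. By Cauchy–Schwarz, the bound $A_{\tau'}\le4L^2$, the Itô isometry and (8), the first three terms have second moments at most

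$$
e\Lambda T^2\|\xi_0\|^2,\qquad 4e\Lambda L^2\|\xi\|^2,\qquad \tfrac14e\Lambda\sigma^2T\|\xi\|^2.
$$

The fourth has mean at most $\frac18e\Lambda\sigma^2T\|\xi\|^2$. Markov's inequality and $\sigma^2T\le L^2$ now give

$$
\hat P(\tau'<\tau)\le e\Lambda\big(16T^2\|\xi_0\|^2+(64+4+\tfrac12)L^2\|\xi\|^2\big)\le200\Lambda\epsilon_s^2.\qquad∎
$$

**Proof of Theorem 3.2:** If $\sigma>0$, Girsanov's theorem and (8) give

$$
\mathrm{KL}\big(\hat P|_{\mathcal F_{\tau'}}\,\big\|\,P|_{\mathcal F_{\tau'}}\big)=\frac1{2\sigma^2}\hat{\mathbb E}\int_0^{\tau'}|g|^2dt\le\frac{e\Lambda\epsilon_f^2}{2}.
$$

By Pinsker's inequality, the two stopped laws are within $\sqrt\Lambda\,\epsilon_f$ in total variation. This is also true when $\sigma=0$.

The variable $\frac1T\int_0^{\tau'}r\,dt$ lies in $[0,1]$ and is $\mathcal F_{\tau'}$-measurable. Its mean under $P$ is at most $J(\pi)$. By (8) and Cauchy–Schwarz, $\hat{\mathbb E}\frac1T\int_0^{\tau'}|\hat r-r|\,dt\le\sqrt{e\Lambda}\,\epsilon_r$. Therefore

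$$
\hat{\mathbb E}\,\frac1T\int_0^{\tau'}\hat r\,dt\le J(\pi)+2\sqrt\Lambda(\epsilon_r+\epsilon_f).\tag{9}
$$

Replacing $\tau'$ by $\tau$ increases the left side by at most $\hat P(\tau'<\tau)$. Lemma 3.1 completes the proof. ∎

**Proof of Theorem 3.3:** Write $V_t=V(t,X_t,\log W_t,A_t)$. The boundary condition and $V\le1$ imply $V_{\tau'}\le\mathbf 1\{\tau'<\tau\}$. By Dynkin's formula,

$$
\hat{\mathbb E}V_0=\hat{\mathbb E}V_{\tau'}-\hat{\mathbb E}\int_0^{\tau'}\mathcal GV\,dt
\le\hat P(\tau'<\tau)+\hat{\mathbb E}\,\frac1T\int_0^{\tau'}(\hat r+\delta_V)\,dt.
$$

By (8), the residual contributes at most $\sqrt{e\Lambda}\,\|\delta_V\|$. Apply (9) and Lemma 3.1 to the other terms. ∎

**Proof of Theorem 3.4:** We work under the true law $P$ and first assume $\sigma>0$. We may assume $\sqrt C\epsilon_f\le1$, since otherwise the claim is trivial. Coverage, Girsanov's theorem and Pinsker's inequality give

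$$
\sigma^{-2}\,\mathbb E\int_0^T|g|^2dt\le C\epsilon_f^2,\qquad \mathrm{TV}(P,\hat P)\le\tfrac12\sqrt C\epsilon_f.\tag{10}
$$

*Step 1: forward and backward martingales.* The reversed process $X_{T-t}$ is a diffusion with drift $2D\zeta-b$, evaluated at time $T-t$, and noise $\sigma\,d\bar B$ for a Brownian motion $\bar B$ [24]. To check this in our setting, let $\psi(t,x)=\mathbb E[\varphi(X_{t_0})\mid X_t=x]$ for $t\ge t_0$. Both $\psi d_t$ and $d_t$ solve the Fokker–Planck equation, so

$$
\partial_t\psi=D\Delta\psi+(2D\zeta-b)\cdot\nabla\psi.
$$

This identifies the transition operators of the reversed Markov process.

For a smooth field $h$, put $M_t(h)=\sigma\int_0^th\cdot dB$. Let $\bar M(h)$ be the corresponding martingale of the reversed process, and put $N_t(h)=\bar M_T(h)-\bar M_{T-t}(h)$. Both $M(h)$ and $\bar M(h)$ have terminal quadratic variation $\sigma^2\int_0^T|h|^2dt$.

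Stratonovich integrals are limits of trapezoid sums, so they change sign under reversal. Converting to Itô form in each direction gives

$$
\int_0^th\circ dX=M_t(h)+\int_0^t(b\cdot h+D\operatorname{div}h)\,dt'
=-N_t(h)+\int_0^t\big((b-2D\zeta)\cdot h-D\operatorname{div}h\big)dt'.
$$

Averaging and subtracting the two expressions yields

$$
\int_0^th\circ dX=\frac{M_t(h)-N_t(h)}2+\int_0^tv\cdot h\,dt',\qquad
\int_0^t(\operatorname{div}h+h\cdot\zeta)\,dt'=-\frac{M_t(h)+N_t(h)}{\sigma^2}.\tag{11}
$$

*Step 2: the weight tracks the true density ratio.* The chain rule and the continuity equation give

$$
\log\frac{w_t(X_t)}{w_0(X_0)}=\int_0^t(\zeta-s)\circ dX-\int_0^t(\kappa+\operatorname{div}v+v\cdot\zeta)\,dt'.
$$

Put $y=z-\zeta$ and $j=\hat v-v=g-Dy$. Subtracting the last display from (2) shows that

$$
W_t=\frac{\omega(X_0)}{w_0(X_0)}\,w_t(X_t)\,e^{R_t},\tag{12}
$$

where

$$
R_t=\int_0^t(y-\xi)\circ dX-\int_0^t\big(\xi_0+\operatorname{div}j+j\cdot\zeta+v\cdot y+j\cdot y\big)dt'.
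$$

Apply the first identity in (11) to $y-\xi$ and the second to $j$. This gives

$$
R_t=M_t\Big(\frac g{\sigma^2}-\frac\xi2\Big)+N_t\Big(\frac g{\sigma^2}-y+\frac\xi2\Big)
-\int_0^t(\xi_0+v\cdot\xi)\,dt'+\int_0^t(D|y|^2-g\cdot y)\,dt'.\tag{13}
$$

*Step 3: size of the errors.* Define

$$
Q=\int_0^T\big(\sigma^2|y|^2+\sigma^2|\xi|^2+\sigma^{-2}|g|^2\big)dt,\qquad
Q'=\int_0^T\Big(T\xi_0^2+\frac{L^2}T|\xi|^2\Big)dt.
$$

Coverage gives $\mathbb EQ'\le C\epsilon_s^2$. The Fokker–Planck equations for $d_t$ and $\hat d_t$ give

$$
\frac d{dt}\mathrm{KL}(d_t\|\hat d_t)=-D\,\mathbb E|\zeta-\hat\zeta|^2-\mathbb E[g\cdot(\zeta-\hat\zeta)]
\le-\frac D2\mathbb E|\zeta-\hat\zeta|^2+\frac{\mathbb E|g|^2}{2D}.
$$

The relative entropy starts at zero and stays nonnegative. Integrating and using (10), we get $\sigma^2\mathbb E\int_0^T|\zeta-\hat\zeta|^2dt\le4C\epsilon_f^2$. Moreover,

$$
\mathbb E\min\Big\{1,\ \sigma^2\int_0^T|z-\hat\zeta|^2dt\Big\}\le\epsilon_z^2+\mathrm{TV}(P,\hat P).
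$$

Since $|y|^2\le2|z-\hat\zeta|^2+2|\hat\zeta-\zeta|^2$, it follows that

$$
\mathbb E\min\{1,Q\}\le C\epsilon_s^2+9C\epsilon_f^2+2\epsilon_z^2+\sqrt C\epsilon_f.\tag{14}
$$

*Step 4: the rollout is rarely stopped.* Let $Z$ be a continuous martingale with $Z_0=0$. Stopping it when its quadratic variation reaches $1$ and applying Doob's inequality gives, for $\theta>0$,

$$
P\big(\sup_t|Z_t|\ge\theta\big)\le(1+\theta^{-2})\,\mathbb E\min\{1,\langle Z\rangle_T\}.
$$

The forward and reversed martingales underlying (13) each have quadratic variation at most $3Q$, and $\sup_t|N_t|\le2\sup_t|\bar M_t|$. Hence, outside an event of probability at most $c(\mathbb E\min\{1,Q\}+\mathbb EQ')$:

- the first two terms of (13) stay below $1/4$ in absolute value;
- $Q<1/4$ and $Q'<1/32$.

Exclude also the events $T\int_0^T|v|^2dt>L^2$ and $3C\omega(X_0)/w_0(X_0)>\Lambda$. On the remaining event, the third term of (13) is at most $\sqrt{2Q'}<1/4$ in absolute value, and the fourth is at most $Q<1/4$. Thus $R_t<1$, and (12) gives $W_t<e\Lambda/3<\Lambda$ for all $t$. Also, $\hat v=v+g-Dy$ gives

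$$
A_T\le3L^2+3\sigma^2TQ<4L^2.
$$

So $\tau=T$ on this event. By (14) and $\sqrt C\epsilon_f\le1$,

$$
P(\tau<T)\le c\big(\sqrt C\epsilon_f+C\epsilon_s^2+\epsilon_z^2\big)+q_L(\pi)+\rho(\{3C\omega/w_0>\Lambda\}).
$$

If $\sigma=0$, then $\hat v=v=b$, and (12) holds directly with $R_t=-\int_0^t(\xi_0+v\cdot\xi)\,dt'$. The same bound then follows from $\mathbb EQ'\le C\epsilon_s^2$ alone.

In both cases, coverage gives $\mathbb E\frac1T\int_0^T|\hat r-r|\,dt\le\sqrt C\epsilon_r$. Therefore

$$
\hat J(\pi,z)\ge J(\pi)-\sqrt C\epsilon_r-P(\tau<T)-\mathrm{TV}(P,\hat P),
$$

which proves the theorem. ∎

**Proof of Theorem 3.5:** Since $\hat\pi$ is a maximizer,

$$
J(\pi)-J(\hat\pi)\le\big[J(\pi)-\hat J(\pi,z_\pi)\big]+\big[\hat J(\hat\pi,z_{\hat\pi})-J(\hat\pi)\big].
$$

Apply Theorem 3.4 to the first bracket and Theorem 3.2 to the second. In (i), the last term of Theorem 3.4 is zero, and the claim follows.

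In (ii), coverage at time zero shows that $\omega=C$ is admissible. Put $\eta=(C\epsilon)^{2/3}$, and assume $\eta\le1$ since otherwise the claim is trivial. The last term of Theorem 3.4 is $\rho(\{w_0<\eta\})\le\eta$. The remaining terms are bounded using $\sqrt\Lambda\,\epsilon=\sqrt3\,\eta$ and $\sqrt C\epsilon\le C\epsilon\le\eta$. ∎

**Proof of (6):** The continuity equation gives $\frac d{dt}H(d_t)=-\mathbb E[v\cdot\zeta]$. Expanding $|b|^2=|v+D\zeta|^2$ then gives $\mathbb E|v|^2\le\mathbb E|b|^2+\sigma^2\frac d{dt}H(d_t)$. Integrate in time and apply Markov's inequality. ∎

**Proof of Theorem 5.1:** We construct one pair of problems for each error term, and use the pair for the largest term. The problems are indexed by $\pm$, with returns $J_\pm$ and comparators $a\equiv\pm1$. It suffices to bound the regret averaged over the two signs. Densities are relative to the uniform probability measure.

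*Common data for the first two pairs.* Take a circle of length $\ell=\sigma\sqrt T$, and write $x=\ell\theta$ with $\theta\in\mathbb R/\mathbb Z$. Let $\rho=1$, let $I=[0,1/2]$, and let $\nu$ be a smooth density supported in $I$. Set

$$
\mu_t=1-\beta_t+\beta_t\nu,
$$

where $\beta_t$ rises smoothly from $0$ at $t=0$ to $1-2/C$ at $t=T/4$ and then stays constant. Thus $\mu_t\ge2/C$, with equality on $U=\{t\ge T/4,\ \theta\notin I\}$. The score estimates are exact.

Fix a smooth nonzero function $\Phi$ on $\mathbb R/\mathbb Z$ that vanishes on $I$ and satisfies $|\Phi'|\le1$. Fix a smooth nonzero $m:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$. Put $\chi=m(t/T)\Phi'(\theta)$. This function has spatial mean zero and vanishes outside $U$. The space-time mean $\gamma$ of $\chi^2$ is an absolute constant in $(0,1]$.

*Reward error.* Let $f=\hat f=0$, $\hat r=1/2$ and

$$
r_\pm=\frac{1\pm\delta a\chi^2}{2},\qquad \delta=\min\{1,\sqrt C\bar\epsilon_r\}.
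$$

Then $\epsilon_r^2\le\delta^2/(2C)\le\bar\epsilon_r^2$. Each comparator has $d_t=1$, $v=0$ and return $(1+\delta\gamma)/2$. Every policy has $J_++J_-=1$. The average regret is therefore $\delta\gamma/2$.

*Dynamics error.* For $\delta\le1/2$, define

$$
d_t=1+\delta\chi,\qquad v=-\frac{\delta\ell\,m'(t/T)\Phi(\theta)}{T\,d_t},\qquad b=v+D\,\partial_x\log d_t.
$$

Since $\partial_td_t+\partial_x(vd_t)=0$, the drift $b$ produces the densities $d_t$. It vanishes outside $U$, and $|v|,|b|\le K\delta\ell/T$ for an absolute constant $K\ge1$. Take

$$
f_\pm=\pm ab,\qquad\hat f=0,\qquad r=\hat r=\frac{1+\chi}2,\qquad \delta=\frac{\gamma}{4K^2}\min\{1,\sqrt C\bar\epsilon_f\}.
$$

Then $\epsilon_f^2\le2K^2\delta^2/C\le\bar\epsilon_f^2$. Each comparator has $d_t\le2\le C\mu_t$, speed at most $L/T$, and return $(1+\delta\gamma)/2$.

For any policy, the two path laws have densities $\exp(\pm Z_T-\langle Z\rangle_T/2)$ relative to the driftless law. Here $Z_t=\sigma^{-1}\int_0^tab\,dB$, so $\langle Z\rangle_T\le K^2\delta^2$. The realized return lies in $[0,1]$ and has mean $1/2$ under the driftless law. Taking expectations under that law,

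$$
\frac{J_++J_-}2\le\frac12+\mathbb E[\cosh Z_T-1]\le\frac12+e^{K^2\delta^2/2}-1\le\frac12+K^2\delta^2.
$$

The average regret is at least $\delta\gamma/2-K^2\delta^2\ge\delta\gamma/4$.

*Score error.* Here the two comparators move in opposite directions. In each problem, the data fade out on part of the other comparator's route, and the score estimate misses this.

Let $\delta=\min\{1,C\bar\epsilon_s^2\}/1000$. Use coordinates $(x_1,x_2)$ on a torus with side lengths $4L$ and $L/\delta$. Let $G_0(x_1)$ be an even density supported in $[-L/8,L/8]$, with a smooth square root. For small $\eta>0$, set

$$
\rho=(1-\eta)G_0+\eta,\qquad d_t^\pm=\rho(x_1\mp Lt/T),\qquad b^\pm=\big(\pm L/T+D\,\partial_{x_1}\log d_t^\pm,\ 0\big).
$$

In both problems, let $f=\hat f=\frac{1+a}2b^++\frac{1-a}2b^-$. The policy $a\equiv\pm1$ has densities $d_t^\pm$ and speed $L/T$, so $q_L=0$. Under every policy, the coordinate $x_2$ stays uniform.

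Choose a smooth $[0,1]$-valued function $k$, supported in $[L/4,7L/4]$ and equal to $1$ on $[L/2,3L/2]$, with $|k'|\le5/L$. Define

$$
\bar\mu_t=\frac{d_t^++d_t^-}{C}+\Big(1-\frac2C\Big)\rho,\qquad
G_\pm=\frac{1-\eta}{C}\,G_0(x_1\pm Lt/T),
$$

$$
h_\pm=1-k(\mp x_1)k(x_2),\qquad
\tilde\mu_t^\pm=\bar\mu_t-G_\pm(1-h_\pm^2).
$$

By symmetry, $\tilde\mu_t^+$ and $\tilde\mu_t^-$ have the same mass $n_t\in[1/2,1]$. The data densities are $\mu_t^\pm=\tilde\mu_t^\pm/n_t$. They satisfy $\mu_0^\pm=\rho$ and $\mu_t^\pm\ge d_t^\pm/C$.

In both problems, let $\hat s$ and $\hat\kappa$ be the derivatives of $\log(\bar\mu_t/n_t)$. These are exact outside the support of $1-h_\pm$. On that support, dropping the signs, we have $\bar\mu=G+\eta$ and $\tilde\mu=Gh^2+\eta$. For each space or time derivative $\partial$, the error is

$$
\partial\log\bar\mu-\partial\log\tilde\mu=\frac{\eta(1-h^2)\,\partial G}{(G+\eta)(Gh^2+\eta)}-\frac{2Gh\,\partial h}{Gh^2+\eta}.
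$$

The square of the first term, multiplied by $\tilde\mu$, is at most $4(\partial\sqrt G)^2\,\eta G/(G+\eta)^2$. Its integral tends to zero as $\eta\to0$, by dominated convergence. The square of the second term, multiplied by $\tilde\mu$, is at most $4G(\partial h)^2$.

Now $\partial_th=0$ and $|\nabla h|^2\le50/L^2$. The gradient vanishes outside a set of $x_2$ of measure $3\delta/2$, while $G$ is independent of $x_2$ and has mass at most $1/C$. Using $n_t\ge1/2$, we obtain

$$
\limsup_{\eta\to0}\epsilon_s^2\le2\cdot4\cdot50\cdot\frac{3\delta}{2C}=\frac{600\,\delta}{C}<\bar\epsilon_s^2.
$$

It remains to define the rewards. Choose smooth $[0,1]$-valued functions $u_1,u_2$ as follows:

- $u_1(t)$ vanishes for $t\le3T/4$ and has time average at least $1/8$;
- $u_2$ is supported in $[L/2,3L/2]$ and equals $1$ on $[5L/8,9L/8]$.

Set

$$
r_\pm=u_1(t)\,u_2(\pm x_1)\,u_2(x_2),\qquad \hat r=r_++r_-.
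$$

The two summands have disjoint supports, so $\hat r\le u_1(t)u_2(x_2)\le1$. On the support of $r_\mp$ we have $h_\pm=0$, and hence $\mu_t^\pm\le2\eta$. Thus $\epsilon_r^2\le2\eta$. All error constraints hold for a sufficiently small $\eta\le1/4$.

Let $\bar u\ge\delta/16$ be the space-time mean of $u_1(t)u_2(x_2)$. For $t\ge3T/4$, the comparator of sign $\pm$ has $\pm x_1\in[5L/8,9L/8]$ with probability at least $1-\eta$, independently of $x_2$. Its return is therefore at least $(1-\eta)\bar u$. Every policy has the same path law in the two problems and keeps $x_2$ uniform, so $J_++J_-\le\bar u$. The average regret is at least $(1/2-\eta)\bar u\ge\delta/64$. ∎
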